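\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\tK}{\widetilde K}
\newcommand{\Jpk}{J_{\mathrm{peak}}}
\DeclareMathOperator{\tr}{tr}

\title{\bf When the Controller Sets the Delay:\\ Stability Thresholds for Asynchronous LQR Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous LQR design, a fleet of different systems sends policy gradients to a server that updates one common controller. Existing analyses treat the delays as external. However, a rollout lasts longer when the closed loop is closer to instability, so the systems in most danger are heard from least. We analyze this feedback for servers that multiply a report of age $T$ by a weight such as $T^a$.

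When rollout time is proportional to cost, we prove a sharp threshold. With exact gradients and a common stabilizing initial controller, small steps keep every fleet uniformly stable if and only if $a\ge0$. No bound on heterogeneity or staleness is assumed. Plain averaging ($a=0$) lies on the threshold, and it descends a sum of log-costs instead of the average cost.

Plain averaging can also be exponentially more fragile than synchronous policy gradient. On a symmetric, strongly heterogeneous fleet of polynomial size in dimension $n$, with exact gradients, it loses stability for every step-size between $2^{1-n/2}$ and $n^{-6}/96$. When rollout time is the closed-loop time constant, every $a\neq1$ makes all costs exponentially large on some such fleet, for all small step-sizes. The remaining rule, $a=1$, gives older reports \emph{more} weight. For any rollout times at most proportional to cost, it preserves stability and reaches approximate stationarity of the average cost in polynomial time, with high probability.
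\end{abstract}

\section{Introduction}

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) problem from simulated costs alone \cite{fazel,malik}. Several systems can share this work by sending gradient estimates to a server that maintains a common controller \cite{fedlqr}. If the server waits for everyone, stability has a simple explanation. The average cost decreases, and a bounded average cost certifies every closed loop, however different the systems are \cite{fujinami}.

Waiting is expensive when some systems are slow. Toso, Wang and Anderson \cite{toso} therefore let the server update as soon as a batch of reports arrives. Their guarantees assume a bound $\tau_{\max}$ on staleness, and their stability theorem also requires low heterogeneity. Their convergence proof treats each batch as a uniform sample of the systems. They close by asking whether aggregation rules other than the plain average can reduce the effect of staleness. The usual answer in optimization is to discount old reports \cite{fedasync,fedbuff,mishchenko,koloskova}.

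In control, the delay is not independent of the iterate. An infinite-horizon cost is measured by running the system until its response dies out, and this takes arbitrarily long near the boundary of stability. A system that is served badly reports less often. The others then gain influence and may serve it worse still. Bounded staleness is thus itself a statement about stability margins, and it should be proved rather than assumed. We ask three questions. When does this feedback destroy stability? What does the server optimize when it does not? How should old reports be weighted?

\subsection{Contributions}

We add a weight $s(T)$, depending on the wall-clock age $T$ of a report, to the algorithm of \cite{toso}. The weight grows or decays like $T^a$, and we call $a$ its index. We study two main models of rollout time: the \emph{cost clock}, proportional to the LQR cost, and the \emph{settling clock}, equal to the closed-loop time constant. Throughout, the initial controller stabilizes every system.

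\begin{itemize}
\item \textbf{A sharp threshold.} Under the cost clock and with exact gradients, small steps keep every fleet in a compact set of stabilizing controllers if and only if $a\ge0$ (Corollary~\ref{cor}). The positive half extends to noisy gradients, with high probability over exponentially long horizons. It also identifies the objective, which for plain averaging is a weighted sum of log-costs (Theorem~\ref{thm:safe}). In contrast, every polynomial discount destabilizes some fleet at all small step-sizes, under either clock (Theorem~\ref{thm:fail}(a)).

\item \textbf{An exponential gap to synchrony.} There are fleets with polynomially bounded data on which plain averaging, under either clock, loses stability for all step-sizes from inverse polynomial down to exponentially small (Theorem~\ref{thm:fail}(b)). Synchronous PG is stable on them with an inverse polynomial step-size.

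\item \textbf{One power weight works for both clocks.} Under the settling clock, every index $a\ne1$ can make \emph{every} system exponentially worse off (Theorem~\ref{thm:ratchet}). The weight $s(T)=T$ has polynomial stability and stationarity guarantees for the average cost, for all rollout times at most proportional to cost (Theorem~\ref{thm:poly}).
\end{itemize}

The negative results are worst-case statements with exact gradients and large heterogeneity, so they do not contradict the low-heterogeneity stability theorem of \cite{toso}. Theorems~\ref{thm:fail} and~\ref{thm:ratchet} use symmetric fleets in which groups of systems finish simultaneously. Proposition~\ref{prop:two} shows that the threshold under the cost clock already appears with two systems and needs no such ties.

\subsection{Related Work}

\noindent\textbf{Model-free LQR Design:} Federated PG for different systems was analyzed in \cite{fedlqr} and made asynchronous in \cite{toso}, the closest work to ours. Fujinami et al.\ \cite{fujinami} prove that synchronous PG reaches the minimizer of the average cost under low heterogeneity. Recent work on federated LQR studies global convergence \cite{global} and unreliable uplinks \cite{rostami}. To our knowledge, rollout times that depend on the controller have not been analyzed in this literature. Since we allow arbitrary heterogeneity, our convergence statements concern stationarity rather than global optimality.

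\medskip
\noindent\textbf{Asynchronous Optimization:} Polynomial discounts appear in \cite{fedasync}, an inverse square root in \cite{fedbuff}, and step-sizes inversely proportional to the delay in \cite{mishchenko,koloskova}. Time complexities under externally given worker speeds are studied in \cite{ringleader,tyurin}. Methods that keep a table of gradients, such as \cite{ringleader}, are outside the class we classify.

It is known that unequal speeds reweight the objective, and that slow workers can compensate with larger steps \cite{assran,mahran}. The rule $s(T)=T$ applies that idea to each report. What is new is its guarantee when delays are unbounded functions of the controller, and its necessity among power weights. Update rates enter the mean dynamics of asynchronous stochastic approximation in general \cite{kushner}, and a bias toward quickly evaluated candidates has been studied for evolutionary algorithms \cite{scott}.

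Our proofs use virtual iterates \cite{mania,mishchenko} and a curve selection argument in the style of \cite{kurdyka}. The construction for Theorem~\ref{thm:ratchet} is inspired by Parrondo's paradox \cite{parrondo}.

\subsection{Notation}

We write $[M]=\{1,\dots,M\}$. The spectral radius, spectral norm and Frobenius norm are $\rho(\cdot)$, $\|\cdot\|$ and $|\cdot|$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Positive constants $c$ and $C$ may change from line to line.

\section{Problem Formulation}

A \emph{fleet} consists of $M$ systems $x_{l+1}=A_ix_l+B_iu_l$, with $x_l\in\mathbb R^{n_x}$, $u_l\in\mathbb R^{n_u}$ and $\mathbb E[x_0x_0^\top]=\Sigma_0$. For the feedback $u_l=-Kx_l$, put $\rho_i(K)=\rho(A_i-B_iK)$ and
\[
J_i(K)=\mathbb E\sum_{l\ge0}x_l^\top(Q_i+K^\top R_iK)x_l,\qquad \bar J=\frac1M\sum_{i=1}^MJ_i .
\]
The set of common stabilizing controllers is $\cK=\{K:\rho_i(K)<1\text{ for all }i\}$.

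\begin{assume}\label{as:init}
$Q_i,R_i,\Sigma_0\succeq I$, and the initial controller $K_0$ lies in $\cK$.
\end{assume}

For positive definite data, the first condition is a rescaling. The \emph{size} $\Lambda\ge2$ of an instance is a common upper bound on $M$, $n_x$, $n_u$, the batch size $b_s$ used below, the norms of all the matrices above, and the initial costs $J_i(K_0)$. The following facts are standard; see \cite{fazel} and Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:basic}
Each $J_i$ is at least $1$, is rational on $\{\rho_i<1\}$, and has compact sub-level sets. If $J_i(K)\le Y$, then:
\begin{enumerate}
\item[(i)] $|K|^2\le Y$, $\ 1/(1-\rho_i(K))\le2Y$, and $\|(A_i-B_iK)^l\|^2\le Y(1-1/Y)^l$;
\item[(ii)] the cost incurred from step $l$ onward is at most $(1-1/Y)^lJ_i(K)$;
\item[(iii)] within distance $(\Lambda Y)^{-C}$ of $K$, the cost $J_i$ and its first two derivatives are bounded by $(\Lambda Y)^C$, for an absolute constant $C$.
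\end{enumerate}
\end{lemma}

A rollout of $\ell/(1-\rho_i)$ steps shrinks the slowest mode by a factor $e^{-\ell}$. By (ii), a rollout of $2\ell J_i$ steps has relative truncation error at most $e^{-2\ell}$, even when transients are large. We call one gradient evaluation a \emph{job}, and we absorb $\ell$ and the number of rollouts per job into the unit of time. This suggests the following models.

\begin{definition}[Clocks]\label{def:clock}
A \emph{clock} assigns to each job of system $i$ at controller $K$ a duration $T\in[1,\Lambda J_i(K)]$, determined when the job starts.
\begin{itemize}
\item The \emph{settling clock} is $T=1/(1-\rho_i(K))$.
\item A \emph{cost clock} is $T=c_iJ_i(K)$, where the constants $c_i\in[2,\Lambda]$ describe the hardware.
\item A \emph{uniform clock} is $T=h(\rho_i(K),J_i(K))$, with one function $h$ for all systems and $1/(1-\rho)\le h(\rho,J)\le2J$.
\end{itemize}
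\end{definition}

Uniform clocks describe identical hardware. They include the settling clock and the cost clock with $c_i=2$.

\section{Asynchronous Policy Gradient Algorithm}

Algorithm~\ref{alg} is the buffered scheme of \cite{toso}, written in wall-clock time and with a weight on each report. We absorb the factor $1/b_s$ into the step-size, and we process simultaneous reports together. Plain averaging is $s\equiv1$. The server's controller at time $t$ is $K(t)$, and the run \emph{fails} if $K(t)$ leaves $\cK$.

\begin{algorithm}
\caption{Asynchronous LQR with staleness weights}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} controller $K_0$, step-size $\eta$, batch size $b_s$, weight $s$.
\State Set $K\leftarrow K_0$. Every system starts a job at $K$.
\For{each instant at which jobs end}
\State For each such job, with duration $T$ and gradient estimate $g$, add $s(T)g$ to the buffer.
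\If{the buffer holds at least $b_s$ reports}
\State $K\leftarrow K-\eta\cdot(\text{sum of the buffer})$, and empty the buffer.
\EndIf
\State Each system that has just finished starts a new job at $K$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assume}[Weights]\label{as:weight}
The weight $s$ is positive and $C^\infty$ on $(0,\infty)$. It has an \emph{index} $a\in\mathbb R$, meaning that $s(\lambda T)/s(T)\to\lambda^a$ as $T\to\infty$ for each $\lambda>0$.
\end{assume}

This convergence is automatically locally uniform in $\lambda$, and $s(T)=T^{a+o(1)}$ \cite[Ch.~1]{bgt}. Assumptions~\ref{as:init} and~\ref{as:weight} are in force throughout. To describe estimation errors, order the jobs by starting time and break ties by system index.

\begin{assume}[Reports on a set $\cC$]\label{as:noise}
A job of system $i$ at $K\in\cC$ returns $g=\nabla J_i(K)+\beta+\xi$, with $|\beta|\le\varepsilon\le1$ and $|\xi|\le\sigma$. Given all earlier jobs and the duration of this one, $\xi$ has mean zero.
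\end{assume}

\emph{Exact gradients} means $\varepsilon=\sigma=0$. On a compact $\cC\subset\cK$, the two-point estimator of \cite{malik,toso} with a small smoothing radius $r$ satisfies Assumption~\ref{as:noise}, with $\varepsilon=O(r)$ and $\sigma$ independent of $r$.

\begin{definition}[Peak cost]
With exact gradients, let
\[
\Jpk=\limsup_{\eta\to0}\ \sup_{t\ge0}\ \max_iJ_i(K(t)),
\]
where a failed run counts as $+\infty$. The algorithm is \emph{safe} on an instance if $\Jpk<\infty$.
\end{definition}

A system reports at rate $1/T$, so its \emph{influence} per unit time is $s(T)/T$. In two cases this is a function $w_i(J_i(K))$ of the system's own cost:
\begin{enumerate}
\item[(C)] a cost clock with any weight, where $w_i(y)=s(c_iy)/(c_iy)$;
\item[(A)] any clock with the age weight $s(T)=T$, where $w_i\equiv1$.
\end{enumerate}
In both cases we define the \emph{implicit objective}
\begin{equation}\label{eq:psi}
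\Psi(K)=\sum_{i=1}^M\Phi_i(J_i(K)),\qquad \Phi_i(y)=\int_1^yw_i(z)\,dz .
\end{equation}
In case (A), $\Psi=M(\bar J-1)$. For plain averaging under a cost clock, $\Psi=\sum_ic_i^{-1}\log J_i$.

\section{Convergence and Stability Analysis}

\subsection{Stability and convergence guarantees}

\begin{theorem}[Stability and implicit objective]\label{thm:safe}
Consider any instance in case (A), or in case (C) with index $a\ge0$. For each $\gamma>0$ there is a compact set $\cC\subset\{K\in\cK:\Psi(K)\le\Psi(K_0)+\gamma\}$ with the following property. For each $\sigma$ there are $\eta_0,c,C>0$ such that, if Assumption~\ref{as:noise} holds on $\cC$ and $\eta,\varepsilon\le\eta_0$, then for all $t\ge1$ and $\delta\in(0,1)$,
\begin{gather*}
K(u)\in\cC\quad\text{for all }u\le t,\\
\frac1t\int_0^t|\nabla\Psi(K(u))|^2du\le C\left(\frac1{\eta t}+\eta+\varepsilon+\sqrt{\frac{\log(e/\delta)}t}\right),
\end{gather*}
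with probability at least $1-\delta-Cte^{-c/\eta}$. If $\sigma=0$, then $K(u)\in\cC$ for all $u\ge0$.
\end{theorem}

Job durations are bounded on $\cC$, so the bounded staleness assumed in \cite{toso} is now a conclusion. The limit is different, however. With $s\equiv1$, multiplying $(Q_i,R_i)$ by a constant leaves $\nabla\Psi$ unchanged, while it reweights system $i$ in $\bar J$. Thus plain averaging does not in general find stationary points of $\bar J$, even on identical hardware.

The constants in Theorem~\ref{thm:safe} depend on the instance. Weights that favor old reports give polynomial bounds.

\begin{theorem}[Polynomial guarantees]\label{thm:poly}
Consider case (A), or case (C) with $s(T)=T^a$ and $a>0$. There is a constant $C$, depending only on $a$, such that the following holds. Let Assumption~\ref{as:noise} hold on $\cC=\{\max_iJ_i\le\Lambda^C\}$, and put $P=(\Lambda+\sigma)^C$. Given $t\ge1$ and $\delta\in(0,1)$, let
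\[
\varepsilon\le\eta=\frac1{P\sqrt{t\log(e/\delta)}} .
\]
Then, with probability at least $1-\delta$, we have $K(u)\in\cC$ for all $u\le t$ and
\[
\frac1t\int_0^t|\nabla\Psi(K(u))|^2du\le P^2\sqrt{\frac{\log(e/\delta)}t}.
\]
\end{theorem}

\subsection{Loss of stability}

In all the examples, $Q_i$, $R_i$ and $\Sigma_0$ are identity matrices.

\begin{theorem}[Discounts and plain averaging]\label{thm:fail}
Assume exact gradients.
\begin{enumerate}
\item[(a)] For every $b_s$ and every weight of index $a<0$, there is an instance on which the run fails under every uniform clock, for all sufficiently small $\eta$.
\item[(b)] Let $s\equiv1$, let $n\ge128$ be a power of two, and let $b_s\le n^2$. There is an instance with $n_x=n_u=n$, $M=O(n^5)$, $\|A_i\|,\|B_i\|\le1$ and $J_i(K_0)\le8n^2$ on which, under every uniform clock, the run fails by time $1/\eta$ whenever
\[
2^{1-n/2}\le\eta\le\frac1{96n^6}.
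\]
For every smaller $\eta$, the run reaches a controller with $\max_i\rho_i>1-2^{1-n/2}$. Hence $\Jpk\ge2^{n/2-2}$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:basic}(iii), synchronous PG with any step-size up to $\Lambda^{-C}$ decreases $\bar J$; see also \cite{fujinami}. It therefore keeps every cost below $\Lambda^2$ and every margin $1-\rho_i$ above $1/(2\Lambda^2)$. The exponential loss in (b) is caused entirely by asynchrony.

\begin{proposition}[Two systems suffice]\label{prop:two}
Fix $b_s$, a cost clock with any $c_1,c_2$, and a weight of index $a<0$. There is an instance with two single-input systems and $\Jpk=\infty$.
\end{proposition}

\subsection{Classification of the weights}

Under the settling clock, influence is no longer a function of cost. The run then need not be a compromise between the systems: it can harm all of them at once.

\begin{theorem}[Every system can lose]\label{thm:ratchet}
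Assume exact gradients and the settling clock. Fix $b_s$ and a weight of index $a\neq1$. There is $c>0$ such that, for every sufficiently large power of two $n$, some instance with $n_x=n_u=n$ and $\Lambda=O(n^8)$ has the following property. For all sufficiently small $\eta$, there is a time $t$ with
\[
\min_iJ_i(K(t))\ge e^{cn}.
\]
\end{theorem}

\begin{corollary}\label{cor}
\
\begin{enumerate}
\item[(i)] Under cost clocks, Algorithm~\ref{alg} is safe on every instance if and only if $a\ge0$.
\item[(ii)] Under cost clocks and $s(T)=T^a$, $\Jpk$ is bounded by a polynomial in $\Lambda$ if and only if $a>0$. For $a=0$ and equal $c_i$, $\Jpk\le\prod_iJ_i(K_0)$.
\item[(iii)] Under the settling clock and $s(T)=T^a$, $\Jpk$ is bounded by a polynomial in $\Lambda$ if and only if $a=1$. In that case $\Jpk\le\sum_iJ_i(K_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds, let $\gamma\to0$ in Theorem~\ref{thm:safe} and use \eqref{eq:psi}. For $a>0$ in (ii), $\Psi=\sum_ic_i^{a-1}(J_i^a-1)/a$. The lower bounds are Theorems~\ref{thm:fail} and~\ref{thm:ratchet}.
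\end{proof}

\subsection{Proof sketch}

For small steps, $K(t)$ follows the field $-\eta\sum_i(s(T_i)/T_i)\nabla J_i$, which is $-\eta\nabla\Psi$ in cases (C) and (A). If every $\Phi_i$ is unbounded, then $\Psi$ is a barrier. At index zero it may be bounded, as for $s(T)=1/\log^2(1+T)$. We then use the rationality of the costs. The gradients of several diverging log-costs cannot cancel, and their convex combinations grow polynomially in the smallest of these costs. This margin yields one barrier for each subset of the fleet.

For the lower bounds, a system together with $n^2$ orthogonal changes of its coordinates acts as a single agent on the line $K=kI$. On this line we can prescribe a stability margin of order $k^m$. The cost is then of order $k^{-m}$ and its derivative is of order $k^{-m-1}$, but reports arrive only at rate $k^m$. The restoring force is at most of order $k^{-1-am}$. For $a<0$ it stays bounded when $m$ is large. For $a=0$ it is only polynomial at $k=1/2$, where the margin is already $2^{-m}$.

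For Theorem~\ref{thm:ratchet}, four costs oscillate around a common exponential trend. Each system has more influence while its own cost is falling. The net force then points up the trend.

\section{A Scalar Example}

The mechanism is visible without any symmetry. Take one system with $(A,B)=(1,1)$ and $N$ systems with $(A,B)=(-1/4,1/4)$. Let $Q=R=\Sigma_0=1$ and $s(T)=T^a$, and use the settling clock. For $k\in(0,1]$, the first system has margin $k$ and cost $(1+k^2)/(2k-k^2)$. The rest points of the mean field in $(0,1]$ solve
\[
\frac{2(1-k-k^2)}{(2-k)^2}\,k^{-1-a}=Nq(k),
\]
where $q$ is continuous and positive on $[0,1]$. For $a>-1$ and large $N$, they have $k=\Theta(N^{-1/(1+a)})$. The margin is thus of order $N^{-1/2}$ for age weights or synchronous PG, $N^{-1}$ for plain averaging, and $N^{-2}$ for the discount $T^{-1/2}$. For $a\le-1$ and large $N$ there is no rest point, and the field points to the unstable region.

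\section{Conclusions and Future Work}

When rollout time depends on the controller, an old report may come from a system that is about to become unstable. In the worst case, discounting such reports polynomially destroys stability, and weighting all reports equally can shrink the stability margin exponentially. Among the weights $T^a$, only $a=1$ keeps costs polynomially bounded under both clocks.

This paper leaves two points unsettled. For the settling clock with $a\ge0$ and $a\ne1$, we prove that $\Jpk$ can be exponential, but we do not decide whether it is always finite. We also do not know whether the exponential lower bounds persist when estimation noise breaks the symmetry of the examples.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Put $F=A_i-B_iK$. The cost is $\tr(\Pi\Sigma_0)$, where $\Pi$ solves the linear equation $\Pi=Q_i+K^\top R_iK+F^\top\Pi F$. Hence it is rational in $K$. If it is at most $Y$, then $|K|^2\le Y$ and $I\preceq\Pi\preceq YI$, so $F^\top\Pi F\preceq(1-1/Y)\Pi$. This gives (i) and (ii).

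Now let $|K'-K|\le1/(4\Lambda Y^{3/2})$. Then $A_i-B_iK'$ has norm at most $1-1/(4Y)$ in the vector norm defined by $\Pi$. Differentiating the series for the cost term by term gives (iii). Sub-level sets are bounded by (i) and closed by (iii).
\end{proof}

\subsection{Tracking the mean field}

Consider case (C) or (A). Let $K_i(t)$ and $g_i(t)$ be the controller and the eventual report of the job that system $i$ is running at time $t$. Define the virtual iterate
\begin{equation}\label{eq:virtual}
\tK(t)=K_0-\eta\int_0^t\sum_iw_i\big(J_i(K_i(u))\big)\,g_i(u)\,du .
\end{equation}
A completed job contributes exactly $-\eta s(T)g$ to $\tK$.

\begin{lemma}\label{lem:track}
Let $\cS$ be compact with $K_0$ in its interior. Suppose that its closed $r_0$-neighborhood $\cS^+$ lies in $\cK$ and that Assumption~\ref{as:noise} holds on $\cS^+$. Let $F$ be smooth on $\cK$. Let $L\ge2$ bound $M$, $b_s$, $\sigma$ and $1/r_0$. On $\cS^+$, let $L$ also bound the job durations, the functions $w_i\circ J_i$, $\nabla J_i$ and $\nabla F$, and their first derivatives.

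Let $\zeta$ be the first time that $\tK$ meets $\partial\cS$, and set
\[
Z(t)=\sum s(T)\langle\nabla F(K),\xi\rangle,
\]
summing over the jobs $(K,T,\xi)$ that start before $\min(t,\zeta)$. There is $P_0=L^{C}$, with $C$ absolute, such that the following hold for $\eta\le1/P_0$ and $u\le t\le\zeta$.
\begin{enumerate}
\item[(i)] $K(t)$ and every $K_i(t)$ lie in $\cS^+$, within $P_0\eta$ of $\tK(t)$.
\item[(ii)] We have
\[
F(\tK(t))-F(\tK(u))\le-\eta\int_u^t\langle\nabla F,\nabla\Psi\rangle(\tK)-\eta\big(Z(t)-Z(u)\big)+P_0\eta\big(1+(\eta+\varepsilon)(t-u)\big).
\]
\item[(iii)] The terms of $Z$ are martingale differences bounded by $P_0$. At most $M(t-u+1)$ jobs start in $[u,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Argue by induction over the jobs. A job started in $\cS^+$ has $|g|\le3L$ and $|s(T)g|\le3L^3$. The difference $K(t)-\tK(t)$ comes from at most $M$ running jobs and $b_s$ buffered reports. Its norm is therefore at most $6L^4\eta\le r_0$, so the next job also starts in $\cS^+$. The speed of $\tK$ is at most $3L^3\eta$, so $|K_i(t)-\tK(t)|\le9L^4\eta\le r_0$. This proves (i).

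Differentiate $F(\tK)$ using \eqref{eq:virtual}, and split each $g_i$ into gradient, bias and noise. Replace $K_i$ by $\tK$ in the gradient term, drop the bias, and replace $\nabla F(\tK)$ by $\nabla F(K_i)$ in the noise term. By (i) and the mean value theorem, the error is at most $L^C\eta(\eta+\varepsilon)$ per unit time. The integrated noise term differs from $-\eta(Z(t)-Z(u))$ only through the at most $2M$ jobs running at time $u$ or $t$. This proves (ii).

The earlier jobs determine the controller of a job and whether it starts before $\zeta$. Together with Assumption~\ref{as:noise} and $T\ge1$, this gives (iii).
\end{proof}

\subsection{Diverging log-costs do not cancel}

We use the following facts about semialgebraic sets \cite{bcr,vdd}. They are closed under first-order definitions, and they admit semialgebraic choice functions. Every point in the closure of such a set is the limit of a semialgebraic arc in the set. Finally, a semialgebraic function $f$ on a ray is either eventually zero, or eventually smooth with
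\begin{equation}\label{eq:puiseux}
f(y)\sim by^p,\qquad yf'(y)/f(y)\to p\qquad(y\to\infty)
\end{equation}
for some $b\ne0$ and rational $p$. The same holds as $y\to0^+$. The set $\cK$ and the costs on it are semialgebraic.

\begin{lemma}\label{lem:tame}
For every fleet and every $R>0$ there are $\chi,y_0>0$ with the following property. Let $I\subseteq[M]$ be nonempty, let $K\in\cK$ satisfy $|K|\le R$, and suppose $y=\min_{i\in I}J_i(K)\ge y_0$. Then, for all $\lambda_i\ge0$,
\[
\Big|\sum_{i\in I}\lambda_i\nabla\log J_i(K)\Big|\ge y^\chi\sum_{i\in I}\lambda_i .
\]
\end{lemma}

\begin{proof}
It suffices to treat one $I$, with $\sum\lambda_i=1$. If the attainable values of $y$ are bounded, take $y_0$ larger. Otherwise they contain a ray. On this ray, let $f(y)$ be the infimum of the left-hand side over the admissible $(K,\lambda)$ with $\min_IJ_i(K)=y$. By \eqref{eq:puiseux}, either $f$ grows like a positive power, which proves the claim, or $f$ is eventually bounded.

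Suppose it is bounded. Choose semialgebraic $K(y)$ and $\lambda(y)$ such that $G(y)=\sum_I\lambda_i(y)\nabla\log J_i(K(y))$ is bounded. Since $K(y)$ is bounded, \eqref{eq:puiseux} gives $yK'(y)\to0$. Since $J_i(K(y))\ge y$ for $i\in I$, it also gives $y\frac d{dy}\log J_i(K(y))\to p_i\ge1$. Hence $\liminf\langle G(y),yK'(y)\rangle\ge1$, a contradiction.
\end{proof}

\subsection{Reduction to a line}

Let $n=2^d$, and index the standard basis of $\mathbb R^n$ by $\mathbb F_2^d$. Consider the $n^2$ orthogonal matrices $Ue_x=(-1)^{z\cdot x}e_{x+y}$, where $y,z\in\mathbb F_2^d$. They satisfy the standard Pauli averaging identity
\begin{equation}\label{eq:twirl}
\sum_UUGU^\top=n\tr(G)\,I .
\end{equation}
Indeed, the sum over $z$ removes the off-diagonal entries and multiplies the diagonal by $n$. The sum over $y$ then adds up the diagonal entries.

The \emph{class} of an $n\times n$ pencil $F(k)=A-kB$ is the list of $n^2$ systems $(UAU^\top,UBU^\top)$, each with $Q=R=\Sigma_0=I$.

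\begin{lemma}\label{lem:line}
At $K=kI$, all members of the class have spectral radius $\rho(F(k))$ and cost
\[
j(k)=(1+k^2)\sum_{l\ge0}|F(k)^l|^2 .
\]
If $\rho(F(k))<1$, their gradients sum to $n\,j'(k)I$.
\end{lemma}

\begin{proof}
Let $J$ be the cost of $(A,B)$. The member indexed by $U$ has cost $J(U^\top KU)$, so its gradient at $kI$ is $U\nabla J(kI)U^\top$. Apply \eqref{eq:twirl} and $\tr\nabla J(kI)=j'(k)$.
\end{proof}

Suppose that a fleet consists of classes, the clock is uniform, gradients are exact, $b_s\le n^2$ and $K_0=k_0I$. By induction, the members of a class always start and finish together, their reports are applied at once, and $K(t)=k(t)I$. A class job that starts at $k$ and lasts $T$ changes the server's scalar by
\begin{equation}\label{eq:scalar}
-\eta\,n\,s(T)\,j'(k).
\end{equation}

\section{Convergence and Stability Analysis of Algorithm~\ref{alg}}

\subsection{Proof of Theorem~\ref{thm:safe}}

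The hypotheses give, for every $\epsilon>0$,
\begin{equation}\label{eq:wlower}
y\,w_i(y)\ge c_\epsilon y^{-\epsilon}\qquad(y\ge1).
\end{equation}

\noindent\emph{Step 1: a bounded region.}
Let $I_0=\{i:\Phi_i(\infty)<\infty\}$. Choose $\psi$ with
\[
\Psi(K_0)<\psi<\min\Big\{\Psi(K_0)+\gamma,\ \sum_i\Phi_i(\infty)\Big\},
\]
and put $\Omega=\{K\in\cK:\Psi(K)\le\psi\}$. On $\Omega$, each $J_i$ with $i\notin I_0$ is bounded, and so is $\min_iJ_i$. By Lemma~\ref{lem:basic}(i), $\Omega$ lies in a ball $|K|\le R$.

\medskip
\noindent\emph{Step 2: one barrier for each subset.}
For nonempty $I\subseteq I_0$, put
\[
W_I=\sum_{i\in I}\big(\Phi_i(\infty)-\Phi_i(J_i)\big)>0 .
\]
As $W_I\to0$, we have $y=\min_IJ_i\to\infty$. Apply Lemma~\ref{lem:tame} with $\lambda_i=J_iw_i(J_i)$, and \eqref{eq:wlower} with $\epsilon=\chi/2$. This gives
\begin{equation}\label{eq:steep}
|\nabla W_I|\ge cy^{\chi/2}\to\infty\quad\text{as }W_I\to0,\text{ uniformly on }\Omega .
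\end{equation}

We choose levels $\theta_q>0$ for $q=\#I_0,\dots,1$, in that order. Let $\#I=q$, and consider the points of $\Omega$ where
\begin{equation}\label{eq:collar}
W_I\le2\theta_q,\qquad W_{I\cup\{j\}}\ge\theta_{q+1}\ \text{ for all }j\in I_0\setminus I .
\end{equation}
Conditions involving $\theta_{q+1}$ are vacuous for $q=\#I_0$. We require $4\theta_q\le\theta_{q+1}$. At these points $W_{\{j\}}\ge\theta_{q+1}/2$ for $j\in I_0\setminus I$, so every $J_j$ with $j\notin I$ is bounded independently of $\theta_q$. Hence $|\sum_{j\notin I}w_j(J_j)\nabla J_j|\le G_q$, with $G_q$ independent of $\theta_q$.

By \eqref{eq:steep}, we can take $\theta_q$ so small that, for all $I$ of size $q$, we have $2\theta_q<W_I(K_0)$ and $|\nabla W_I|\ge G_q+1$ at the points \eqref{eq:collar}. Since $-\nabla W_I=\sum_{i\in I}w_i(J_i)\nabla J_i$, at those points
\[
\langle-\nabla W_I,\nabla\Psi\rangle\ge|\nabla W_I|\big(|\nabla W_I|-G_q\big)\ge1 .
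\]

The set $\cS_0=\{K\in\Omega:W_I\ge\theta_{\#I}\text{ for all }I\}$ is compact, since the singletons $I$ bound the remaining costs. By Sard's theorem, the critical values of $\Psi$ on $\cS_0$ form a compact null set. Choose an interval $[\psi_1,\psi_2]\subset(\Psi(K_0),\psi)$, with $\psi_1<\psi_2$, that avoids them.

Let $\mathcal F$ consist of $\Psi$, with levels $(\alpha_F,\beta_F)=(\psi_1,\psi_2)$, and of the functions $-W_I$, with levels $(-2\theta_{\#I},-\theta_{\#I})$. Then $\cS=\{K\in\cK:F\le\beta_F\text{ for all }F\in\mathcal F\}$ is compact. For some $\kappa>0$, each $F\in\mathcal F$ satisfies
\begin{equation}\label{eq:inward}
F(K_0)<\alpha_F,\qquad\langle\nabla F,\nabla\Psi\rangle\ge\kappa\ \text{ on }\cS\cap\{F\ge\alpha_F\}.
\end{equation}
Take $\cC=\cS^+$, with $r_0$ small enough that $\cC\subset\cK$ and $\Psi\le\Psi(K_0)+\gamma$ on $\cC$.

\medskip
\noindent\emph{Step 3: the iterates stay inside.}
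Suppose $\zeta\le t$. Then $F(\tK(\zeta))=\beta_F$ for some $F\in\mathcal F$. Let $u$ be the last earlier time with $F(\tK(u))=\alpha_F$. For small $\eta$ and $\varepsilon$, Lemma~\ref{lem:track}(ii) and \eqref{eq:inward} give
\[
Z(u)-Z(\zeta)\ge\frac{\beta_F-\alpha_F}{2\eta}+\frac\kappa2(\zeta-u).
\]
This is impossible if $\sigma=0$. In general, Lemma~\ref{lem:track}(iii) shows that some $q\ge1$ consecutive martingale differences have sum at most $-c(1/\eta+q)$. For a fixed first index and a fixed $q$, Azuma's inequality bounds the probability of this by
\[
\exp\big(-c(1/\eta+q)^2/q\big)\le\exp\big(-c(1/\eta+q)\big).
\]
Sum over $q$, over $F$, and over the at most $M(t+1)$ first indices. We obtain $\mathbb P(\zeta\le t)\le Cte^{-c/\eta}$. On $\{\zeta>t\}$, Lemma~\ref{lem:track}(i) gives $K(u)\in\cC$ for all $u\le t$.

\medskip
\noindent\emph{Step 4: the rate.}
Take $F=\Psi$ and enlarge $P_0$ by a power of $L$. The maximal Azuma inequality gives $\sup_{u\le t}|Z(u)|\le P_0\sqrt{t\log(e/\delta)}$ with probability at least $1-\delta$. On this event, for $u\le\min(t,\zeta)$,
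\begin{equation}\label{eq:descent}
\Psi(\tK(u))+\eta\int_0^u|\nabla\Psi(\tK)|^2\le\Psi(K_0)+P_0\eta\Big(1+(\eta+\varepsilon)t+\sqrt{t\log(e/\delta)}\Big).
\end{equation}
Set $u=t$, use $\Psi\ge0$, and divide by $\eta t$. By Lemma~\ref{lem:track}(i), replacing $\tK$ by $K$ changes the integrand by at most $P_0\eta$, after enlarging $P_0$ once more. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Take $\cS=\{K\in\cK:\Psi\le\Psi(K_0)+1\}$. In case (C), $\Phi_i(y)=c_i^{a-1}(y^a-1)/a$, and in case (A), $\Phi_i(y)=y-1$. So $\Psi(K_0)$ and all costs on $\cS$ are bounded by a power of $\Lambda$ that depends only on $a$. By Lemma~\ref{lem:basic}(iii), Lemma~\ref{lem:track} applies with $F=\Psi$, with $\cS^+\subset\cC$, and with $L$ a power of $\Lambda+\sigma$. Choose $C$ so that $P\ge5P_0$ and $P\ge\Psi(K_0)+2$.

With the stated $\eta$ and $\varepsilon$, the last term of \eqref{eq:descent} is at most $4/5$. Since $\Psi=\Psi(K_0)+1$ on $\partial\cS$, this forces $\zeta>t$ on the event where \eqref{eq:descent} holds. Dividing by $\eta t$ and passing from $\tK$ to $K$ bounds the average squared gradient by
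\[
\frac{\Psi(K_0)+1}{\eta t}+P_0\eta\le P^2\sqrt{\frac{\log(e/\delta)}t}.\tag*{\qed}
\]

\section{Instability Analysis of Algorithm~\ref{alg}}

\subsection{Proof of Theorem~\ref{thm:fail}}

Let $n\ge128$ be a power of two with $n^2\ge b_s$. Put $m=n/2-1$, which is odd.

\medskip
\noindent\emph{The slow class.}
Choose distinct basis vectors $o,u_1,\dots,u_{m-1},v_1,\dots,v_{m-1}$. Define a pencil $F=F(k)$ by
\[
Fo=u_1+kv_1,\qquad Fu_l=u_{l+1},\quad Fv_l=kv_{l+1}\quad(l<m-1),\qquad Fu_{m-1}=o,\quad Fv_{m-1}=-k\,o,
\]
and let $F$ vanish on the other basis vectors. Both $A$ and $B$ are signed partial permutation matrices, so they have norm one. Every basis vector is sent to a multiple of $o$ within $m$ steps, and $F^mo=(1-k^m)o$. Hence $\rho(F)=|1-k^m|^{1/m}$. The class is unstable for $k\le0$. For $k\in(0,1]$, it is stable and
\begin{equation}\label{eq:slow}
1-\rho(F)\le k^m,\qquad\text{so}\qquad T\ge k^{-m}.
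\end{equation}

Put $e(k)=m+\sum_{l=1}^{m-1}k^{2l}$. This is the energy $\sum_{l<m}|F^lo|^2$ of one lap. It is also the sum, over the basis vectors, of the squared amplitudes with which they first reach $o$. Therefore
\[
\sum_{l\ge0}|F^l|^2=p(k)+\frac{e(k)^2}{1-(1-k^m)^2},
\]
where $p$ collects the energy spent before reaching $o$. It is a polynomial with nonnegative coefficients, and $p(1)\le n^2$. Thus $j(k)=\phi(k)k^{-m}$, where
\[
\phi(k)=(1+k^2)\Big(k^mp(k)+\frac{e(k)^2}{2-k^m}\Big)
\]
is nondecreasing on $[0,1]$ and $\phi(1)\le4n^2$. It follows that $-j'(k)\le4n^3k^{-m-1}$. By \eqref{eq:scalar}, a slow job started at $k\in(0,1]$ raises the server's scalar by at most
\begin{equation}\label{eq:push}
4n^4\eta\,s(T)\,k^{-m-1}.
\end{equation}

\noindent\emph{The fast systems.}
Add $N\ge n^2$ copies of $(A,B)=(-I/4,I/4)$. At $kI$, each has cost $nf(k)$ and gradient $f'(k)I$, where
\[
f(k)=\frac{1+k^2}{1-(1+k)^2/16}.
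\]
They finish together and preserve the line $K=kI$. On $[0,1]$ we have $f<3$ and $f'\ge1/8$, so their jobs last at most $6n$. Put $\underline v=\min_{1\le T\le6n}s(T)/T$. Given $\nu>0$, take $N\ge16\nu/\underline v$. Then a round of fast jobs of duration $T$ lowers the scalar by at least $2\nu\eta T$.

\medskip
\noindent\emph{The comparison.}
Start from $k_0=1-1/(2m)$. Then $k_0^m\ge1/2$, so all initial costs are at most $8n^2$. Assume that $12n\nu\eta\le1/(2m)$ and that the run has not failed before time $t$. Suppose that each slow job started in $(0,1]$ and completed by time $t$ raises the scalar by at most $\nu\eta$ times its duration. Completed slow jobs have total duration at most $t$, and completed fast rounds have total duration at least $t-6n$. Hence
\begin{equation}\label{eq:fall}
k(t)\le k_0+\nu\eta t-2\nu\eta(t-6n)=k_0+\nu\eta(12n-t)\le1 .
\end{equation}
The last inequality shows, by induction over the updates, that every job starts in $(0,1]$ until the run fails. At $t_*=12n+1/(\nu\eta)$, the bound \eqref{eq:fall} is negative. So the run fails by time $t_*$, provided that the supposition holds up to $t_*$.

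\medskip
\noindent\emph{Part (a).}
With $\alpha=-a/2$, we have $s(T)\le C_0T^{-\alpha}$ for $T\ge1$. Choose $n$ so that $m\ge1/\alpha$. By \eqref{eq:slow}, $k^{-m-1}\le T^{1+1/m}$, so \eqref{eq:push} is at most $4C_0n^4\eta T$. The supposition holds at all times with $\nu=4C_0n^4$.

\medskip
\noindent\emph{Part (b).}
Take $\nu=8n^4$ and $N=768n^5$. The bound $\eta\le1/(96n^6)$ gives $12n\nu\eta\le1/(2m)$ and $t_*\le1/\eta$. For a slow job started at $k\ge1/2$, \eqref{eq:slow} shows that \eqref{eq:push} is at most $\nu\eta T$. A slow job started at $k<1/2$ lasts longer than $2^m$. If $\eta\ge2^{-m}$, no such job ends by time $t_*$, so the run fails by that time.

If $\eta<2^{-m}$, the scalar still cannot stay at or above $1/2$, because \eqref{eq:fall} would then hold forever. Once $k<1/2$, we have $\rho(F)>1-2^{-m}$. Lemma~\ref{lem:basic}(i) gives $\Jpk\ge2^{m-1}$. \qed

\begin{remark}
Part (a) also holds if reports are weighted by $s(1+\tau)$, where $\tau$ is the number of server updates during the job. A slow job has $1+\tau\ge T/(6n)$, and a fast job has $\tau\le6n+1$. Only the values of $\nu$ and $N$ change.
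\end{remark}

\subsection{Proof of Proposition~\ref{prop:two}}

Let $\alpha=-a/2$, so that $w_1(y)\le Cy^{-1-\alpha}$. Fix $n>\max(1,6/\alpha)$. System 1 has $A_1=I+\sum_{l<n}e_le_{l+1}^\top$ and $B_1=e_n$. System 2 has $A_2=0$ and $B_2=0$, so $J_2=n+|K|^2$. By pole placement near $1$, the set $\cK$ contains arbitrarily small gains, although $0\notin\cK$.

\medskip
\noindent\emph{Small gains are very costly.}
Let $K\in\cK$, and let $z_1,\dots,z_n$ be the eigenvalues of $F=A_1-B_1K$. Then $\sum_l\operatorname{Re}(1-z_l)=\tr(I-F)\le|K|$, and $|1-z_l|^2\le2\operatorname{Re}(1-z_l)$. So $|\det(I-F)|\le(2|K|)^{n/2}$. Deleting the last row and first column of $I-F$ leaves a minor equal to $\pm1$. By Cramer's rule and Lemma~\ref{lem:basic}(i),
\[
(2|K|)^{-n/2}\le\|(I-F)^{-1}\|\le\sum_{l\ge0}\|F^l\|\le2J_1^{3/2}.
\]
Consequently, as $K\to0$ in $\cK$,
\begin{equation}\label{eq:small}
J_1^{-\alpha}=O(|K|^{n\alpha/3})=o(|K|^2).
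\end{equation}

\noindent\emph{There are no small stationary points.}
Stationary points of $\Psi$ lie in the semialgebraic set $\mathcal Z$ on which $\nabla J_1$ is a negative multiple of $K$. We claim that $|K|\,|\nabla\log J_1|$ is bounded on $\mathcal Z$ near $0$. Otherwise, by curve selection, it diverges along a semialgebraic arc $K(u)\to0$ in $\mathcal Z$, which we parametrize by $u=|K|$. Since $\langle K,K'\rangle=u$, we have
\[
u\,\frac d{du}\log J_1(K(u))=-|K|\,|\nabla\log J_1| .
\]
The left-hand side is bounded by \eqref{eq:puiseux}, which proves the claim.

At a small stationary point, we would therefore have
\[
c|K|\le w_2(J_2)|\nabla J_2|=w_1(J_1)|\nabla J_1|\le CJ_1^{-\alpha}/|K|,
\]
contradicting \eqref{eq:small}.

\medskip
\noindent\emph{Conclusion.}
Put $\psi_*=\Phi_1(\infty)+\Phi_2(n)$. By the preceding step and \eqref{eq:small}, there is $r>0$ such that on $\cK\cap\{|K|\le r\}$,
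\[
\nabla\Psi\ne0,\qquad c|K|^2\le\Psi-\psi_*\le C|K|^2 .
\]
Choose $K_0$ in this set with $\Psi(K_0)<\psi_*+cr^2/2$.

Suppose that the run stays in a compact set $\cC\subset\cK$ for arbitrarily small $\eta$. Let $\cS$ be the intersection of the ball $|K|\le r$ with a compact neighborhood of $\cC$ in $\cK$. On $\cS$ we have $|\nabla\Psi|^2\ge\kappa>0$. For small $\eta$, Lemma~\ref{lem:track}(ii) gives
\[
\Psi(\tK(t))\le\Psi(K_0)+P_0\eta-\eta\kappa t/2\qquad(t\le\zeta).
\]
So $\tK$ cannot reach the sphere $|K|=r$. By Lemma~\ref{lem:track}(i), it cannot reach the rest of $\partial\cS$ either. Thus $\zeta=\infty$ and $\Psi(\tK(t))\to-\infty$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:ratchet}}

Let $n=8m$, with $m$ a large power of two, and let $k\in[0,1/2]$. Implied constants do not depend on $m$, on $k$, or on the parameter $\omega\in(0,1/4]$ chosen below.

\medskip
\noindent\emph{Step 1: oscillating gains.}
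Write $k=\cos\vartheta$, and consider the Chebyshev polynomials $\mathsf C(k)=\cos m\vartheta$ and $\mathsf S(k)=\sin m\vartheta/\sin\vartheta$. Both have absolute value less than $2$, and
\begin{equation}\label{eq:cheb}
\mathsf C'=m\mathsf S,\qquad \mathsf S'=\frac{k\mathsf S-m\mathsf C}{1-k^2},\qquad \mathsf C^2+\mathsf S^2\ge1 .
\end{equation}
Put
\[
H=\begin{pmatrix}2k&-1&0\\1&0&0\\0&0&1\end{pmatrix},\qquad \mathsf r=\begin{pmatrix}0&1&1\end{pmatrix}.
\]
The upper block of $H^l$ has entries of the form $\pm\sin(l'\vartheta)/\sin\vartheta$, so all powers of $H$ are $O(1)$. By the Chebyshev recursion,
\[
\mathsf rH^m(\beta k,\beta,\alpha)^\top=\alpha+\beta\mathsf C,\qquad \mathsf rH^m(\beta,0,\alpha)^\top=\alpha+\beta\mathsf S .
\]
Thus, for $X\in\{\pm\mathsf C,\pm\mathsf S\}$ and $|\alpha|,|\beta|\le1$, the function $\alpha+\beta X$ is a product of $m+2$ matrices that are affine in $k$. We call this list of factors the \emph{word} of $\alpha+\beta X$. Every product of consecutive factors of a word is $O(1)$.

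\medskip
\noindent\emph{Step 2: four classes.}
Put $D=m^2$, $E(k)=(1+\omega^2k)^m$ and $\varsigma=\operatorname{sign}(1-a)$. We use one class for each pair
\[
(X,Y)\in\{(\mathsf C,\mathsf S),\ (-\mathsf C,-\mathsf S),\ (\mathsf S,-\mathsf C),\ (-\mathsf S,\mathsf C)\}.
\]
Its pencil is the direct sum of a chain, a cycle and a zero block. The first two are block shifts, in which each listed factor maps one group of coordinates to the next.
\begin{itemize}
\item The \emph{chain} has the factor $D$, then the word of $1+\omega X$, then $m$ scalar factors $1+\omega^2k$, and then $D$ again. It is nilpotent and has dimension $4m+7$.
\item The \emph{cycle} has the word of $g=\frac12+\frac{\varsigma}8Y\in[\frac14,\frac34]$, with its output coordinate identified with its input coordinate. It has dimension $3m+4$ and spectral radius $g^{1/(m+2)}$.
\end{itemize}
The zero block brings the dimension up to $n$. All $4n^2$ systems are stable for $k\in[0,1/2]$, and their matrices have norm $O(m^2)$.

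\medskip
\noindent\emph{Step 3: the costs.}
For a block shift, $\sum_l|F^l|^2$ is its dimension plus the sum of the squared norms of all products of consecutive factors.

In the chain, the full product contributes $D^4E^2(1+\omega X)^2$. Each of the $O(m^2)$ other products is $O(DE)$ and, by the product rule, has derivative $O(mDE)$.

In the cycle, a product of $l$ consecutive factors is $O((3/4)^{l/(m+2)})$, since each full lap contributes the scalar $g$. Its derivative obeys the same bound with an extra factor $l$. So the cycle contributes $O(m^2)$, with derivative $O(m^3)$.

Write $V=(1+k^2)D^4E^2$. Since $X'=O(m)$ and $E'/E\le\omega^2m$, we obtain
\begin{equation}\label{eq:j}
j=V\big[(1+\omega X)^2+O(m^{-2})\big],\qquad j'=V\big[2\omega X'+O(\omega^2m+1)\big].
\end{equation}

\medskip
\noindent\emph{Step 4: the mean field.}
The duration of a job is $T=1/(1-g^{1/(m+2)})$. Hence $T/m\to1/\log(1/g)$ as $m\to\infty$, uniformly for $g\in[\frac14,\frac34]$. Put $v(T)=s(T)/T$. By Assumption~\ref{as:weight}, uniformly in $k$,
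\[
\frac{v(T)}{v(m)}=\mu(Y)+o(1),\qquad\text{where}\quad \mu(Y)=\Big(-\log\big(\tfrac12+\tfrac\varsigma8Y\big)\Big)^{1-a}.
\]
Since $a\ne1$, the choice of $\varsigma$ gives $\mu'\le-c_0<0$ on $[-2,2]$. Thus $Y(\mu(Y)-\mu(-Y))\le-2c_0Y^2$. Summing over the four classes and using \eqref{eq:cheb},
\[
\sum\mu(Y)X'=m\mathsf S\big(\mu(\mathsf S)-\mu(-\mathsf S)\big)+\frac{m\mathsf C-k\mathsf S}{1-k^2}\big(\mu(\mathsf C)-\mu(-\mathsf C)\big)\le-2c_0m+O(1).
\]
Together with \eqref{eq:j}, this yields
\[
\sum v(T)\,j'\le v(m)\,V\,m\,\big[-4c_0\omega+O(\omega^2)+o(1)\big].
\]
Fix $\omega$ small, and then take $m$ large. The mean field $b(k)=-n\sum v(T)j'(k)$ is then smooth and strictly positive on $[0,1/2]$.

\medskip
\noindent\emph{Step 5: the run.}
Start from $k_0=1/m$. There $E\le e$, so all initial costs are $O(m^8)$ and $\Lambda=O(n^8)$.

Now fix the instance. As in \eqref{eq:virtual}, define $\tilde k$ by spreading each increment \eqref{eq:scalar} evenly over its job. Durations and weighted reports are bounded on $[0,1/2]$. Hence, as in Lemma~\ref{lem:track}(i), the server's scalar and those of all running jobs are within $O(\eta)$ of $\tilde k$ while $\tilde k\in[1/(2m),1/3]$. Here the constant may depend on the instance. On this interval,
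\[
\frac{d\tilde k}{dt}=\eta\big(b(\tilde k)+O(\eta)\big)\ge\frac\eta2\min_{[0,1/2]}b>0
\]
for small $\eta$. So $\tilde k$ reaches $1/3$ at some time $t$, and then $k(t)\in[1/4,1/2]$. By \eqref{eq:j}, every system has cost at least $E(1/4)^2=(1+\omega^2/4)^{n/4}$ at that time. \qed

\end{document}
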